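# Reliability of Relay Networks under Subspace Recoding: Monotone Measures, Worst-Case Optimality and Arbitrary Decoding Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study acyclic packet networks with one source, one destination, a fixed schedule and independent erasures. The source applies non-systematic Random Linear Network Coding (RLNC) over any fixed finite field. First, for relays that also use RLNC, we determine all penalties of the rank deficiency whose expectation never increases when links improve. Up to a constant, they are the non-negative combinations of Gaussian binomial coefficients. Every other penalty fails on four hops, whereas on three hops all increasing penalties are monotone. Second, we consider all recoding rules that depend only on the subspace a relay has received and send linearly dependent packets no more often than RLNC. Any network can be padded, without changing its cut margins, so that all these rules perform almost identically. Hence RLNC is worst-case optimal among them on every class of networks closed under padding. Third, every continuous $[0,1]$-valued function of finitely many erasure probabilities is uniformly approximated by the decoding probability of a four-hop network, simultaneously for all these rules. In particular, none of them makes the decoding probability monotone.

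## I. Introduction

Random Linear Network Coding (RLNC) lets a relay operate without knowledge of the topology: it transmits uniformly random combinations of the packets it holds [2], [3]. In a fixed network, as the field size grows, the rank delivered to the destination converges to the minimum cut of the realised erasure pattern [2], [4]. In that limit, better links never hurt and no relaying strategy can deliver more.

For a fixed field, neither conclusion is automatic. Bounds on the failure probability of general networks were given in [2], [5], [6]. Single-relay networks with a decoding relay were analysed in [7], [8]. Tsimbalo and Sandell [1] found the exact decoding probability for one recoding relay and an upper bound for several. Their bound hands the relays packets they had missed, on the intuitive ground that this can only help. They also compared recoding with other relaying strategies numerically.

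Their work thus raises two general questions. Which measures of reliability are guaranteed to improve with the links? Is there a better way to recode?

The closest results on the first question concern one matrix whose entries are either uniform or fixed at zero. Salmond *et al.* [9] proved that freeing an entry cannot lower the probability of full rank. Related comparisons of probabilities and moments appear in [10]. In a multihop network, however, the entries of the transfer matrix are dependent, and an extra link can be harmful, in the manner of Braess's paradox in road traffic [11].

Our contributions, valid over every finite field, are as follows.

- We classify the penalties of the rank deficiency that are monotone under RLNC in all networks (Theorem III.1). For messages of at least two packets, the failure probability and the mean deficiency are not among them. All positive integer moments of the decoder's list size are.
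- We show that the threshold lies between three and four hops. Up to three hops, the rank is stochastically monotone, which justifies the comparison made in [1].
- We show that all *admissible* recoding rules reduce to RLNC on a suitably padded network, provided that the source uses RLNC (Theorem III.2). A rule is admissible if it depends only on the received subspace and produces dependent packets no more often than RLNC. Such rules cannot improve on the worst case of RLNC over a class closed under padding, even if tailored to each network.
- We prove that the decoding probability of a four-hop network can approximate any continuous $[0,1]$-valued function of its erasure parameters, whichever admissible rules are used (Theorem III.3). With eight hops, the one-parameter statement holds even when all links have the same erasure probability, bounded away from one.

Section II gives the model and background. Section III contains the analysis, and Section IV gives exact values for small cases. Section V concludes.

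## II. System Model and Problem Formulation

A network consists of a source $\mathrm S$, relays $1,\dots,L$ and a destination $\mathrm D$, which act in this order. Each node other than $\mathrm D$ makes a fixed number of transmissions, denoted by $N_j$ for relay $j$. A *link* is a pair consisting of a transmission and a later node, so one transmission may be heard by several nodes.

Each link has a packet erasure probability (PEP), and erasures are independent. An absent link is treated as having PEP $1$. The number of *hops* is the largest number of links on a path from $\mathrm S$ to $\mathrm D$. The networks of [1] have two hops.

The message consists of $K$ packets. Throughout the paper, the coding vectors sent by the source are independent and uniform in $\mathbb F_q^K$. Let $V_j$ and $V_{\mathrm D}$ be the spans of the coding vectors heard by relay $j$ and by $\mathrm D$. The *deficiency* is
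$$\Delta=K-\dim V_{\mathrm D}.$$
The *decoding probability* is $\Pr[\Delta=0]$. For one-symbol packets, $q^\Delta$ messages are consistent with what $\mathrm D$ hears, so we call $q^\Delta$ the *list size*.

Under RLNC, relay $j$ sends $N_j$ independent uniform vectors of $V_j$. More generally, a *recoding rule* assigns to each subspace $V\subseteq\mathbb F_q^K$ a probability distribution on $V^{N_j}$. The relay samples privately from the distribution assigned to $V_j$. As in noncoherent network coding [12], only the received subspace is used. The rule is *admissible* if, for every $V$, its outputs are linearly dependent with probability no larger than under RLNC.

Examples are RLNC, RLNC with zero or dependent outputs redrawn when possible, and sending distinct rows of the reduced echelon form as far as the dimension allows. Rules may differ between relays and may depend on the network, on $K$ and on the PEPs. Unless stated otherwise, the relays use RLNC.

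One network *improves* another if it has the same nodes and transmissions and no PEP is larger. A penalty $\varphi:\{0,\dots,K\}\to\mathbb R$ is *monotone* on a class of networks if no improvement within the class increases $\mathbb E\varphi(\Delta)$. This expectation is affine in each PEP. It therefore suffices to study the addition of one lossless link to a lossless network.

### A. Theoretical Background

The probability that $m$ independent uniform vectors span $\mathbb F_q^K$ is
$$\mathbb P(m,K)=\prod_{i=0}^{K-1}(1-q^{i-m}),$$
which vanishes for $0\le m<K$. It satisfies $1-\mathbb P(m,K)\le q^{K-m}$. We also put
$$Q(j)=\prod_{i>j}(1-q^{-i})\quad (j\ge0),\qquad Q(j)=0\quad(j<0).$$
Then $Q(m-K)\le\mathbb P(m,K)$, and $Q(j)\ge1-q^{-j}$ for $j\ge 0$.

The Gaussian coefficient $\binom dk_q$ counts the $k$-dimensional subspaces of $\mathbb F_q^d$. By $q$-binomial inversion [13], every penalty has a unique expansion
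$$\varphi(d)=\sum_{k=0}^K a_k\binom dk_q,\qquad a_k=\sum_{i=0}^k(-1)^{k-i}q^{\binom{k-i}2}\binom ki_q\varphi(i).\tag{1}$$
For $\varphi(d)=z^d$, the coefficients are $a_k=\prod_{i=0}^{k-1}(z-q^i)$ [13].

Fix an erasure pattern. Draw an *arc* $s\to t$ whenever transmission $s$ is heard by the relay that makes transmission $t$. RLNC gives each arc an independent uniform weight $g_{st}\in\mathbb F_q$. The *transfer matrix* $\mathbf T$ has a column for each source transmission and a row for each transmission heard by $\mathrm D$. Its entries are the sums, over the connecting paths, of the products of the weights.

Let $R=\operatorname{rank}\mathbf T$, which does not depend on $K$. The coding matrix at $\mathrm D$ is $\mathbf{TC}$, where $\mathbf C$ is uniform and independent of $\mathbf T$. Given $\mathbf T$, the space $V_{\mathrm D}$ is thus spanned by $R$ independent uniform vectors. A fixed $k$-dimensional subspace lies in the kernel of $\mathbf{TC}$ with probability $q^{-kR}$. Therefore
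$$\Pr[\Delta=0]=\mathbb E\,\mathbb P(R,K),\qquad \mathbb E\binom\Delta k_q=\binom Kk_q\,\mathbb E\,q^{-kR}.\tag{2}$$

For a set $\Omega$ of nodes containing $\mathrm S$ but not $\mathrm D$, the *cut value* $c(\Omega)$ is the number of transmissions made in $\Omega$ and heard outside it. Everything held outside $\Omega$ is a combination of these transmissions, so $R\le c(\Omega)$.

**Table I. Notation.**

| Notation | Description |
|---|---|
| $K$, $q$, $L$ | Message size, field size, number of relays |
| $N_j$, $V_j$ | Number of transmissions and received subspace of relay $j$ |
| $\Delta$ | Deficiency at the destination |
| $R$ | Rank of the transfer matrix under RLNC |
| $a_k$ | Coefficients of a penalty in (1) |
| $\mathbb P(m,K)$, $Q(j)$ | Full-rank probability and its limit for $m-K=j$ |

## III. Theoretical Analysis of Reliability

By (1) and (2), every expected penalty is a combination of the moments $\mathbb E q^{-kR}$. We first express these moments in a form in which a new link only adds constraints.

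Consider a lossless network and an integer $k\ge1$. Attach a uniform vector $x_s\in\mathbb F_q^k$ to each source transmission $s$. Attach a uniform vector $\eta_t\in\mathbb F_q^k$ to each transmission $t$ heard by $\mathrm D$, and put $\eta_t=0$ for the others. All these vectors and all weights are independent. Define recursively
$$x_t=\sum_{s\to t}g_{st}x_s\quad(t\text{ a relay transmission}),\qquad y_s=\eta_s+\sum_{s\to t}g_{st}y_t .$$
Fix a node $v\ne\mathrm S$, and let $\mathcal A$ be the set of transmissions made by the nodes preceding $v$. An arc $s\to t$ is *crossing* if $s\in\mathcal A$ and $t\notin\mathcal A$.

**Lemma III.1.** *Let $\mathcal O$ be the event that $x_s\cdot y_t=0$ for every crossing arc $s\to t$, and that $x_s=0$ for every $s\in\mathcal A$ heard by $\mathrm D$. Then*
$$\mathbb E q^{-kR}=\Pr[\mathcal O].$$
*Consequently, adding a link never increases $\mathbb Eq^{-kR}$.*

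*Proof.* We compute the bias of one polynomial in two ways, as is commonly done for multilinear forms [14].

Let $\mathcal Z$ be the event that $x_t=0$ for all $t$ heard by $\mathrm D$. These vectors are the rows of the product of $\mathbf T$ with a uniform $k$-column matrix, so $\Pr[\mathcal Z]=\mathbb Eq^{-kR}$. Put $\Lambda=\sum_t\eta_t\cdot x_t$. Given all variables except the $\eta_t$, it is zero on $\mathcal Z$ and uniform otherwise.

A path starting at a source transmission either stays in $\mathcal A$ or uses exactly one crossing arc. Hence
$$\Lambda=\sum_{s\in\mathcal A}\eta_s\cdot x_s+\sum_{s\to t\ \text{crossing}}g_{st}\,(x_s\cdot y_t).$$
The vectors $(x_s)_{s\in\mathcal A}$ and $(y_t)_{t\notin\mathcal A}$ involve neither the crossing weights nor $(\eta_s)_{s\in\mathcal A}$. Given these vectors, $\Lambda$ is zero on $\mathcal O$ and uniform otherwise. Thus
$$(1-q^{-1})(1-\Pr[\mathcal Z])=\Pr[\Lambda\neq0]=(1-q^{-1})(1-\Pr[\mathcal O]).$$

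For the last claim, let $v$ be the receiver of the new link. The joint law of $(x_s)_{s\in\mathcal A}$ and $(y_t)_{t\notin\mathcal A}$ is unchanged, and $\mathcal O$ acquires further constraints. ∎

To show that no other inequalities hold, we need a link that leaves the first $m-1$ moments unchanged and lowers the $m$-th.

**Example III.1.** For $m\ge1$, the lossless network $G_m$ has source transmissions $s_1,\dots,s_m$. Its relays are $\mathrm B,\mathrm A,\mathrm C_1,\dots,\mathrm C_m$, in this order. They make one transmission each, denoted by $b,a,t_1,\dots,t_m$. The links are as follows:

- $\mathrm B$ hears $s_1,\dots,s_m$.
- $\mathrm A$ hears $s_2,\dots,s_m$.
- $\mathrm C_j$ hears $a$ and all $s_i$ with $i\notin\{j,j+1\}$. If $j<m$, it also hears $b$.
- $\mathrm D$ hears $t_1,\dots,t_m$.

In the network $G_m^+$, relay $\mathrm A$ also hears $b$. Both networks have at most four hops.

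**Lemma III.2.** *Let $R$ and $R^+$ be the transfer ranks of $G_m$ and $G_m^+$. Then, as polynomials in $\theta$,*
$$\mathbb E\theta^{R}-\mathbb E\theta^{R^+}=\gamma_m\prod_{i=0}^{m-1}(1-q^i\theta),\qquad \gamma_m=\frac{(q-1)^{2m+1}}{q^{m(m+2)}}.\tag{3}$$

*Proof.* Apply Lemma III.1 with $v=\mathrm A$, writing $x_i=x_{s_i}$ and $y_j=y_{t_j}$. We have $x_b=\sum_i\beta_ix_i$ and $y_a=\sum_j\alpha_jy_j$, where all $x_i,y_j,\beta_i,\alpha_j$ are independent and uniform. The left-hand side of (3) at $\theta=q^{-k}$ is the probability that
$$x_i\cdot y_j=0\ \ (i\notin\{j,j+1\}),\qquad x_i\cdot y_a=0\ \ (i\ge2),\qquad x_b\cdot y_j=0\ \ (j<m),\tag{4}$$
while $z=x_b\cdot y_a\neq0$.

Consider the $m\times m$ matrix with entries $Z_{ij}=\beta_i\alpha_j(x_i\cdot y_j)$. Its rank is at most $k$, and its entries sum to $z$. By (4), it is lower bidiagonal, its rows $2,\dots,m$ sum to zero, and its columns $1,\dots,m-1$ sum to zero.

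The only entry of the first row is therefore $Z_{11}=z$. Using the column and row sums alternately gives $Z_{jj}=z$ and $Z_{j+1,j}=-z$ throughout. For $z\ne0$ the matrix has rank $m$, so the event is empty when $k<m$.

Now let $k=m$. The event requires all $\alpha_j$, all $\beta_i$ and $z$ to be nonzero, which leaves $(q-1)^{2m+1}$ choices. For each choice, it holds exactly when $(x_i\cdot y_j)$ equals one specified invertible matrix. There are $|\mathrm{GL}_m(\mathbb F_q)|=q^{m^2}\mathbb P(m,m)$ ways to choose the vectors accordingly. Dividing by the total number $q^{2m^2+2m}$ of outcomes gives $\gamma_m\mathbb P(m,m)$.

Both sides of (3) also vanish at $\theta=1$. They have degree at most $m$ and agree at the $m+1$ points $1,q^{-1},\dots,q^{-m}$, so they are equal. ∎

We can now state the classification.

**Theorem III.1.** *Fix $q$ and $K$, and let the relays use RLNC. For a penalty $\varphi$ with expansion (1), the following are equivalent:*

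1. *$\varphi$ is monotone on all networks;*
2. *$\varphi$ is monotone on networks with at most four hops;*
3. *$a_k\ge0$ for $k=1,\dots,K$.*

*Proof.* Statement 3 implies statement 1 by (2) and Lemma III.1. Statement 1 clearly implies statement 2.

Assume statement 2 and fix $1\le m\le K$. Add to both $G_m$ and $G_m^+$ a further $j$ source transmissions, heard only by $\mathrm D$. This raises both transfer ranks by $j$. By (2) and (3),
$$0\le\mathbb E\varphi(\Delta)-\mathbb E\varphi(\Delta^+)=\gamma_m\sum_{k=m}^Ka_k\binom Kk_q\,\mathbb P(k,m)\,q^{-kj}.$$
Multiplying by $q^{mj}$ and letting $j\to\infty$ gives $a_m\ge0$. ∎

For instance, the list-size moment $\mathbb Eq^{\rho\Delta}$ with $\rho>0$ has $a_k=\prod_{i<k}(q^\rho-q^i)$. It is monotone on all networks if and only if $\rho$ is an integer or $\rho>K-1$.

The theorem also singles out the union bound. If $\varphi$ is monotone on all networks, $\varphi(0)=0$ and $\varphi(1)\geq1$, then $\varphi(d)\ge\binom d1_q$. Hence $\binom\Delta1_q$ is the smallest monotone majorant of the failure indicator that vanishes on success.

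### A. Networks with Few Hops or Few Relays

The number four in Theorem III.1 cannot be lowered. The next proof extends the argument of [9].

**Proposition III.1.** *Under RLNC, among networks with at most three hops, an improvement cannot decrease $\Pr[R\ge r]$ for any $r$. Hence every non-decreasing penalty is monotone on this class.*

*Proof.* A uniform vector of $V$ lies outside a fixed subspace $W$ with probability $1-q^{-\dim((V+W)/W)}$. This probability is non-decreasing in $V$. So if one row or column of a matrix is conditionally uniform on a subspace, enlarging that subspace increases the rank stochastically.

Add a link $(s,v)$ to a lossless network. If it lies on no path from $\mathrm S$ to $\mathrm D$, it has no effect. If $v=\mathrm D$, it adds a row to $\mathbf T$. Two cases remain.

Suppose that $s$ is a source transmission. The weights $g_{st}$ occur only in column $s$. If $\mathrm D$ hears $s$, that column is the only one with a nonzero entry in row $s$, so these weights do not affect the rank. Otherwise, given all other weights, the column is uniform on a subspace that the new link enlarges.

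Suppose that $s$ is a relay transmission. By the hop limit, every path from $v$ to $\mathrm D$ is a single link. Condition on the weights used by the other relays. The rows contributed by $v$ are then independent and uniform on a subspace that the new link enlarges, and the other rows are fixed. We enlarge the subspace for one row at a time.

Finally, the conditional law of $\Delta$ is stochastically decreasing in $R$. ∎

Lemma III.1 of [1] is phrased as an inequality for each individual rank value, which two different probability distributions cannot satisfy. The bound derived from it needs only the inequality for tail probabilities. That inequality follows from Proposition III.1 by letting every relay hear each packet heard by some relay.

In deeper networks, the failure probability is still monotone up to a factor.

**Proposition III.2.** *Let $F$ and $F^+$ be the failure probabilities under RLNC of a network with $L$ relays and of any improvement of it. Then*
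$$F^+\le\min\left\{\frac{q^K-1}{q-1},\,2^{L+1}\right\}F.$$

*Proof.* By Theorem III.1,
$$F^+\le\mathbb E\binom{\Delta^+}1_q\le\mathbb E\binom\Delta1_q\le\binom K1_qF.$$

For the second factor, couple the erasure patterns so that one contains the other, and condition on them. Let $C$ be the minimum cut value before the improvement. If $C<K$, then $F=1$. Otherwise $F\ge1-\mathbb P(C,K)\ge q^{K-1-C}$.

We bound $F^+$ by the cut argument of [15]. Run the improved network with a one-packet message, so that $\mathrm D$ hears only zero coding vectors with probability $\mathbb Eq^{-R^+}$. On that event, let $\Omega$ consist of $\mathrm S$ and the relays that hear a nonzero vector. All transmissions leaving $\Omega$ are then zero. For a given $\Omega$ there are at least $C$ of them, and each is zero with conditional probability $1/q$. Hence $\mathbb Eq^{-R^+}\le2^Lq^{-C}$, and (2) gives
$$F^+\le\binom K1_q2^Lq^{-C}\le2^{L+1}q^{K-1-C}\le 2^{L+1}F.$$
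Averaging over the patterns completes the proof. ∎

### B. Other Recoding Rules

RLNC sometimes sends zero or dependent packets, so one might expect a more careful rule to give better guarantees. We now show that no admissible rule does.

To *pad* a network $H$ by $(d_0,\dots,d_L)$, add $d_j$ source transmissions heard losslessly by relay $j$ and by $\mathrm D$, for each $j\geq1$. Add also $d_0$ source transmissions heard losslessly by $\mathrm D$ alone. Finally, increase the message size to
$$\hat K=K+d_0+\dots+d_L.$$
Each new transmission crosses every cut. Padding therefore preserves every margin $c(\Omega)-K$, for every erasure pattern. It also preserves the number of hops if every relay lies on a path from $\mathrm S$ to $\mathrm D$ and there is at least one such path.

**Theorem III.2.** *For every $q$, every network $H$ and every $\delta>0$, there is a padding with the following property. For all $K$, all PEPs on the links of $H$ and all admissible rules, the decoding probability $\hat P$ of the padded network satisfies*
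$$\bigl|\hat P-\mathbb E\,Q(R-K)\bigr|\le\delta,$$
*where $R$ is the transfer rank of $H$ under RLNC.*

*Proof.* See Appendix A. ∎

The idea is that a relay cannot tell which part of its subspace the destination already knows. Modulo that part, its outputs are nearly uniform, however they are chosen.

**Corollary III.1 (Worst-case optimality).** *Let $\mathcal N$ be a class of pairs $(H,K)$ that is closed under padding. Choose admissible rules separately for each pair, and let $P$ denote the resulting decoding probability. Then*
$$\inf_{\mathcal N}P\le\inf_{\mathcal N}P_{\mathrm{RLNC}}.$$

*Proof.* For each pair in $\mathcal N$ and each $\delta>0$, Theorem III.2 gives another pair in $\mathcal N$ on which
$$P\le\mathbb EQ(R-K)+\delta\le\mathbb E\,\mathbb P(R,K)+\delta=P_{\mathrm{RLNC}}(H,K)+\delta.\qquad∎$$

An example of such a class is that of all lossless networks with $L$ relays whose minimum cut exceeds the message size by a given amount.

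### C. Arbitrary Decoding Curves

Fix $n\geq1$. Let $\mathcal H$ be the family of networks with at most four hops, with every relay on a path from $\mathrm S$ to $\mathrm D$, and with each link either lossless or assigned to one of $n$ classes. Links of class $i$ have PEP $\epsilon_i$.

Write $u_i=1-\epsilon_i$. For $H\in\mathcal H$, the mean transfer rank $\mu_H(u)=\mathbb ER$ is a polynomial on $[0,1]^n$.

**Lemma III.3.** *The functions $\lambda\mu_H+\kappa$, with $H\in\mathcal H$, $\lambda>0$ and $\kappa\in\mathbb R$, are uniformly dense in the continuous functions on $[0,1]^n$.*

*Proof.* Let $\mathcal G$ be their closure. Networks can be placed in parallel, with separate transmissions and relays, and their transfer ranks then add. Hence a positive rational combination of mean ranks is a positive multiple of a mean rank. It follows that $\mathcal G$ is a closed convex cone containing all constants.

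*Linear and quadratic terms.* One direct link gives $u_i\in\mathcal G$. A single-packet path with two links has mean rank $(1-1/q)u_iu_j$, so $u_iu_j\in\mathcal G$ for all $i,j$. Next, take $G_2^+$ and assign its extra link to class $i$. Differentiating (3) at $\theta=1$ shows that the mean rank is a constant minus $(q-1)\gamma_2u_i$. Thus $-u_i\in\mathcal G$.

*Truncated linear forms.* Let $\ell(u)=\sum_iw_iu_i$ be nonzero, with non-negative integers $w_i$, and let $\tau>0$. Let one relay receive $Nw_i$ source transmissions over links of class $i$, for each $i$. Let it make $\lfloor N\tau\rfloor$ lossless transmissions to $\mathrm D$. If it hears $M$ packets, then $\mathbf T$ is a uniform $\lfloor N\tau\rfloor\times M$ matrix, apart from zero columns.

For a uniform $a\times b$ matrix with $a\le b$, the left kernel has mean size $1+(q^a-1)q^{-b}\le2$. By Jensen's inequality, the mean rank is at least $a-1$. Also $\mathbb E|M-N\ell|=O(\sqrt N)$ uniformly in $u$. Therefore $\mathbb ER/N\to\min(\ell,\tau)$ uniformly, and $\min(\ell,\tau)\in\mathcal G$.

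*Exponentials.* A concave piecewise linear function of $\ell$ is an affine function plus a non-negative combination of the functions $\min(\ell,\tau)$. So $\mathcal G$ contains all continuous concave functions of $\ell$. It also contains $\ell^2$. For a large constant $A$, the functions $\pm e^\ell-A\ell^2$ are concave on the range of $\ell$. Hence $\pm e^\ell\in\mathcal G$.

The linear span of the functions $e^\ell$ and the constants is an algebra that separates points. It is dense by the Stone–Weierstrass theorem. ∎

**Theorem III.3.** *For every $q$, every continuous $f:[0,1]^n\to[0,1]$ and every $\delta>0$, there are a network in $\mathcal H$ and a message size whose decoding probability $P$ satisfies*
$$|P(\epsilon_1,\dots,\epsilon_n)-f(\epsilon_1,\dots,\epsilon_n)|\le\delta$$
*for all $\epsilon\in[0,1]^n$ and all admissible recoding rules.*

*Proof.* Assume $\delta<1$, and regard $f$ as a function of $u$. Let $\Phi$ be the standard normal distribution function. Apply Lemma III.3, with accuracy $\delta/4$, to the continuous function $\Phi^{-1}(\delta/4+(1-\delta/2)f)$. Since $\Phi$ is $1$-Lipschitz, we obtain $H,\lambda,\kappa$ with
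$$|\Phi(\lambda\mu_H+\kappa)-f|\le\delta/2.\tag{5}$$

Put $p=1-1/q$ and
$$M_N=\left\lfloor\frac{N^2}{\lambda^2p(1-p)}\right\rfloor,\qquad K_N=\left\lceil pM_N-\frac{\kappa N}{\lambda}\right\rceil .$$
Note that $K_N\ge1$ for large $N$. Place in parallel $N$ copies of $H$ and $M_N$ lossless single-packet paths of two hops. The transfer rank $R_N$ is the sum of $N$ independent copies of the rank of $H$ and an independent binomial variable $B_N$ with parameters $(M_N,p)$. Thus
$$\frac\lambda N(R_N-K_N)=\lambda\mu_H(u)+\kappa+\frac\lambda N(B_N-pM_N)+\xi_N,$$
where $\mathbb E\xi_N^2=O(1/N)$ uniformly in $u$, because the rank of $H$ is bounded.

The binomial term does not depend on $u$, and it converges in law to a standard normal variable. Consequently, for each fixed $j$,
$$\Pr[R_N-K_N\ge j]\longrightarrow\Phi(\lambda\mu_H(u)+\kappa)\quad\text{uniformly in }u.$$
For $j\geq0$ we also have
$$(1-q^{-j})\Pr[R_N-K_N\ge j]\le\mathbb EQ(R_N-K_N)\le\Pr[R_N-K_N\ge0].$$
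Taking first $j$ and then $N$ large makes $\mathbb EQ(R_N-K_N)$ uniformly within $\delta/4$ of $\Phi(\lambda\mu_H+\kappa)$.

Finally, pad this network by Theorem III.2 with accuracy $\delta/4$. The padded network belongs to $\mathcal H$, and (5) gives the claim. ∎

Lossless links are not essential.

**Corollary III.2.** *For every $q$, every continuous $f:[0,1]\to[0,1]$, every $\epsilon_0<1$ and every $\delta>0$, there are a message size and a network with at most eight hops, all of whose links have the same PEP $\epsilon$, such that*
$$|P(\epsilon)-f(\epsilon)|\le\delta$$
*for all $\epsilon\le\epsilon_0$ and all admissible rules.*

*Proof.* Apply Theorem III.3 with $n=1$ and accuracy $\delta/2$. Replace each lossless link $(s,v)$ by $J$ new relays. Each has a link from $s$ and makes one transmission with a link to $v$. Give all new links PEP $\epsilon$.

If the vector of $s$ is nonzero, each new relay independently delivers a nonzero multiple of it with probability at least $(1-\epsilon_0)^2(1-1/q)$, by admissibility. For large $J$, with probability at least $1-\delta/2$, every replaced link delivers the same span as before. The original relays use only their received spans, so the two networks can be coupled to give the same outcome on this event. ∎

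For example, over any finite field there is a network of identical links that decodes with probability above $0.99$ at $\epsilon=1/2$ and below $0.01$ at $\epsilon=0$. No admissible rule removes this behaviour, even one chosen with knowledge of $\epsilon$.

## IV. Numerical Results

The values in this section are calculated, not simulated. Table II applies Theorem III.1 to common measures. For the third row, symmetry makes $V_{\mathrm D}$ uniform given its dimension. A given source packet is therefore unrecovered with conditional probability $(q^K-q^{K-\Delta})/(q^K-1)$.

**Table II. Monotonicity on all networks under RLNC, for $K\ge2$.**

| Measure | Decisive coefficient | Monotone |
|---|---|---|
| Failure probability | $a_2=-q$ | No |
| Mean deficiency | $a_2=1-q$ | No |
| Loss probability of a given source packet | $a_2=-\dfrac{q^{K-2}(q-1)(q^2-1)}{q^K-1}$ | No |
| $\Pr[\Delta\ge j]$, $1\le j<K$ | $a_{j+1}=1-\binom{j+1}1_q$ | No |
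| $\Pr[\Delta=K]$ | $a_K=1$, all others zero | Yes |
| $\mathbb Eq^{\rho\Delta}$, $\rho>0$ | $a_k=\prod_{i<k}(q^\rho-q^i)$ | Iff $\rho$ is an integer or $\rho>K-1$ |

The second row matters for batched codes, whose throughput is governed by the mean rank delivered per batch [16].

Table III compares $G_2$ and $G_2^+$ for $q=K=2$. The extra link leaves the mean list size unchanged. It moves probability from both extreme ranks to the middle one, and so lowers the decoding probability.

**Table III. The four-relay networks of Example III.1, for $q=K=2$.**

| | $\Pr[R=0]$ | $\Pr[R=1]$ | $\Pr[R=2]$ | Decoding probability | Mean list size |
|---|---|---|---|---|---|
| $G_2$ | $52/256$ | $148/256$ | $56/256$ | $84/1024$ | $169/64$ |
| $G_2^+$ | $51/256$ | $151/256$ | $54/256$ | $81/1024$ | $169/64$ |

The entries for $R=2$ can be checked without Lemma III.1. Write $b=\beta_1s_1+\beta_2s_2$, $a=gs_2+\zeta b$, $t_1=\alpha_1a+h_1b$ and $t_2=\alpha_2a+h_2s_1$. Over $\mathbb F_2$,
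$$\det\mathbf T=\alpha_1h_2(g+\zeta\beta_2)+h_1(\alpha_2\beta_1g+h_2\beta_2).$$
Of the $128$ choices of the other weights, $28$ make this nonzero when $\zeta=0$, and $26$ do so when $\zeta=1$.

To illustrate Theorem III.2, consider a lossless line with $L$ relays and $K$ transmissions per hop. RLNC decodes with probability $\mathbb P(K,K)^{L+1}$, as in the extremal example of [6]. Relays that send a basis of their subspace achieve $\mathbb P(K,K)$. For $q=2$, $K=10$ and $L=3$, these values are about $0.0070$ and $0.289$.

After sufficient padding, every admissible rule decodes with probability arbitrarily close to $Q(0)\,\mathbb P(K,K)^L\approx0.0070$. The advantage of the careful rule disappears, although the network still has three relays and its minimum cut still equals the message size.

## V. Conclusions and Future Work

We have determined which penalties of the deficiency are monotone under RLNC in every single-source, single-destination acyclic erasure network. Up to three hops, all non-decreasing penalties are monotone. From four hops on, only the non-negative combinations of Gaussian coefficients remain, up to a constant.

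We have also shown that, with an RLNC source, no admissible rule improves on the worst case of RLNC over a class closed under padding. Nor does any admissible rule restore monotonicity: four-hop networks approximate every continuous decoding curve under all such rules at once.

The networks in Theorems III.2 and III.3 are very large, and these theorems make no claim about typical deployments. By Proposition III.2, a large relative increase in the failure probability of RLNC over a fixed field requires both a long message and many relays. The results do not cover systematic sources, or relays that use individual received packets or the identities of their senders. Whether such information improves the worst case without knowledge of the topology is left open, as is the least padding needed in Theorem III.2.

## Appendix A

### Proof of Theorem III.2

Let $n_0$ be the number of source transmissions of $H$. For an integer $h\ge1$, define
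$$d_j=n_{j-1}^2+N_j+h,\qquad n_j=n_{j-1}+d_j\quad(1\le j\le L),\qquad d_0=n_0+h.$$
Then $\hat K=K+d_0+n_L-n_0$. We fix an erasure pattern and prove the estimate with error $(2L+2)q^{-h}$. Averaging over patterns and taking $h$ large then proves the theorem.

List the source vectors in the following order: those of $H$, the padding of relays $1,\dots,L$, and the last $d_0$ vectors. The first $n_L$ vectors are dependent with probability at most $q^{n_L-\hat K}\le q^{-h}$. From now on, condition on their independence.

Let $E_j$ be the span of the first $n_j$ vectors, and let $W_j$ be the span of the padding of relay $j$. Let $U_j$ be the span of what relay $j$ hears over the links of $H$. By induction, the outputs of relay $j$ lie in $E_j$. Hence
$$U_j\subseteq E_{j-1},\qquad V_j=U_j\oplus W_j.$$
Represent the rule of relay $j$ as a function of $V_j$ and an independent private seed. Call relay $j$ *good* if its $N_j$ outputs are linearly independent modulo $U_j$.

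*Step 1: each relay is good with high probability.* Fix a subspace of $\mathbb F_q^{n_{j-1}}$, of dimension $r$ say. Let $U$ be its image under the map sending the unit vectors to the first $n_{j-1}$ source vectors, and put $V=U\oplus W_j$.

The law of the source vectors is invariant under $\mathrm{GL}_{\hat K}(\mathbb F_q)$. Therefore, given $V$ and the seed, $U$ is a uniform $r$-dimensional subspace of $V$. It contains a given nonzero vector of $V$ with probability
$$\frac{q^r-1}{q^{r+d_j}-1}\le q^{-d_j}.$$

Apply the rule to $V$. By admissibility, its outputs are dependent with probability at most $q^{N_j-d_j}$. If they are independent, then some nonzero combination of them lies in $U$ with conditional probability at most $q^{N_j-d_j}$.

The actual space $U_j$ is the image of one of at most $q^{n_{j-1}^2}$ subspaces of $\mathbb F_q^{n_{j-1}}$. A union bound over all of them gives
$$\Pr[\text{relay }j\text{ is not good}]\le2q^{n_{j-1}^2+N_j-d_j}=2q^{-h}.\tag{6}$$

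*Step 2: a good relay acts uniformly on $U_j$.* Condition on all seeds and on the first $n_{j-1}$ source vectors. This fixes $U_j$ and the outputs of all earlier relays. The padding vectors $w_1,\dots,w_{d_j}$ of relay $j$ are uniform among the tuples that are independent modulo $E_{j-1}$.

Condition further on their cosets modulo $U_j$, and choose representatives $\bar w_i$. Since $U_j\subseteq E_{j-1}$, we have $w_i=\bar w_i+e_i$, where the $e_i$ are independent and uniform in $U_j$. The space $V_j$ is now fixed, and so are the outputs. Write them as
$$x_l=\bar z_l+\sum_i\Gamma_{li}\bar w_i,\qquad \bar z_l\in U_j,\quad l=1,\dots,N_j.$$
The relay is good exactly when the fixed matrix $\Gamma$ has full row rank. The component of $x_l$ in $U_j$, relative to the decomposition $U_j\oplus W_j$, is
$$z_l=\bar z_l-\sum_i\Gamma_{li}e_i.$$
For a good relay, $z_1,\dots,z_{N_j}$ are therefore independent and uniform in $U_j$.

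Let $\pi:E_L\to\mathbb F_q^{n_0}$ return the coordinates along the first $n_0$ source vectors. Its kernel is $W_1\oplus\dots\oplus W_L$, and its restriction to $E_{j-1}$ is fixed by the conditioning. For a good relay, the vectors $\pi(x_l)=\pi(z_l)$ are thus conditionally independent and uniform in $\pi(U_j)$.

*Step 3: coupling with RLNC.* Define a process on $H$ with values in $\mathbb F_q^{n_0}$. The source transmissions carry the unit vectors. As long as all relays so far are good, each relay transmission carries the image under $\pi$ of its actual coding vector. From the first relay that is not good onwards, each relay draws fresh uniform vectors from the span of the values it hears.

By Step 2, each relay in this process sends, given the past, independent uniform vectors of the span it hears. The values heard by $\mathrm D$ are therefore distributed as the rows of the RLNC transfer matrix of $H$. We denote their rank by $R$. The process is independent of the last $d_0$ source vectors.

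Suppose that all relays are good. Since $\mathrm D$ hears every $W_j$, its received space has dimension $n_L-n_0+R$ before the last $d_0$ vectors are counted. The remaining codimension is $K+d_0-R$. The conditional decoding probability is thus $\mathbb P(d_0,K+d_0-R)$. This is zero for $R<K$, and otherwise equals
$$\prod_{i=R-K+1}^{d_0}(1-q^{-i}).$$
In both cases it differs from $Q(R-K)$ by at most $q^{-d_0}\le q^{-h}$.

Adding this error, the error from the initial conditioning, and (6) for all $L$ relays gives $(2L+2)q^{-h}$. ∎
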